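# When Unlearning Saves Time: U-Shapes and the Hardness of Learning Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is U-shaped if it gives up a correct grammar for an incorrect one and later becomes correct again. Baliga, Case, Merkle, Stephan and Wiehagen proved that this is never necessary in Gold's model of explanatory learning from positive data. We ask whether it is necessary for learning *quickly*.

We consider families of finite languages whose grammars allow efficient parsing, counting and generation. A learner conjectures such grammars, runs in polynomial time with polynomial advice and succeeds on every text. It must also, with probability 2/3, be correct after polynomially many random sentences. These may be uttered in arbitrarily chosen situations.

The main result is that, in this setting, some learnable family requires U-shapes *if and only if* Boolean circuits are not PAC-learnable in polynomial time with advice. The same condition is equivalent to the need for unboundedly many U-shapes when the learner must also recover quickly from misleading initial data. For size parameter $n$, $O(\log n)$ U-shapes always suffice, and this is optimal if learning circuits requires size $2^{n^{\Omega(1)}}$. Without the time bound, none are needed.

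Two further results use no situations and allow arbitrary circuits as conjectures. First, U-shapes remain necessary if there are one-way functions secure against polynomial-size circuits. Second, for a simple class with $n$ binary parameters, efficient learning without U-shapes is equivalent to refuting random $k$-SAT formulas.

Mathematical Subject Classification: 68Q32, 68Q17, 68T05

## 1 Introduction

Children who have used an irregular verb correctly may regularize it for a while before they recover the right form. Baliga, Case, Merkle, Stephan and Wiehagen [4] asked whether learners can do without such detours. For Gold's explanatory learning from text [14], or **EX**-learning, they obtained two positive answers. Every learnable class has a learner which never abandons a correct conjecture [4, Theorem 20]. Every learnable class also has a learner which returns to each abandoned conjecture at most once [4, Proposition 16].

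Later work varied the criterion of success and the memory of the learner. U-shapes are necessary for behaviourally correct learning [4, 13], for vacillatory learning [7] and for some learners with limited memory [6]. They are unnecessary for iterative learners [8], and an **EX**-learner need not even change a correct conjecture syntactically [9]. Kötzing and Palenta [18] determined the relations among the usual restrictions on **EX**-learning. Carlucci and Case [5] survey the area.

These results concern what can be learned eventually. A child also has to finish in reasonable time. The present paper shows that, under standard hardness assumptions, both positive answers of [4] fail once time is counted. In our model we also determine exactly which assumption is needed.

Bounding only the time per conjecture achieves nothing, since a learner can postpone its work [20]. So we also bound the number of random sentences needed for success, as in the average-case analysis of learners [21]. Success on every text is still required. We call a learner *feasible* if it runs in polynomial time with polynomial advice, and *fast* if polynomially many random sentences suffice. It is *resilient* if it is fast after every initial segment of data from the target, however unrepresentative.

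As in the model of Wexler and Culicover [27], a sentence may come with information about its use, which we call a *situation*. Situations are arbitrary. A random sentence is uniform among those that are grammatical in its situation. The languages are finite, the grammars are efficient in the sense of Definition 1, and learners conjecture these grammars unless we say otherwise.

Our first main result (Theorem 9 in Section 3) gives a family with a feasible resilient learner for which the following holds, unless all Boolean circuits are PAC-learnable in polynomial time with advice. Every feasible fast learner is U-shaped, and every feasible resilient learner has unboundedly many U-shapes.

Our second main result (Theorem 14 in Section 4) is the converse. If circuits are PAC-learnable in this sense, then every feasible fast learner can be replaced by a feasible resilient one which never returns to any abandoned conjecture. So, in this model, the necessity of U-shapes is equivalent to the basic hardness conjecture of computational learning theory. Lack of information plays no part, because without the time bound U-shapes can always be avoided (Proposition 7).

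The mechanism is as follows. A learner which may unlearn can trust the statistics of its data. A learner which may not unlearn must, before it conjectures a language, *exclude* every proper sublanguage in the class. This can be much harder than finding the right language.

Situations are needed only for the exact equivalence. If there are one-way functions secure against circuits, the separations hold without situations, even for learners which conjecture arbitrary circuits (Theorem 12). Section 5 treats a natural example, in which each sentence is licensed by any one of $k$ parameter values. With $n$ parameters, a feasible U-shaped learner needs $O(n\log n)$ sentences. A feasible non U-shaped learner needs as many sentences as are required to refute a random $k$-SAT formula efficiently. For known methods this is about $n^{k/2}$.

The proofs build on the connection between learning and refutation developed by Daniely, Linial and Shalev-Shwartz [10] and made into an equivalence by Vadhan [25]. Lemma 8 is one direction of that equivalence, and the test in Theorem 14 adapts the other direction to positive data. The gap between finding planted solutions and refuting random instances is well known; see [12]. Testable learning [22] is related in that it asks a learner to certify its output. Here no certificate is asked for; the need for one arises from the ban on U-shapes.

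Section 6 summarizes the results and discusses their meaning and their limits.

## 2 Feasible Learning

A *string* $\sigma$ is a finite sequence of data, with length $|\sigma|$ and range $\mathrm{rng}(\sigma)$. It is *over* $L$ iff $\mathrm{rng}(\sigma)\subseteq L$. A *text* for $L$ is an infinite sequence with range $L$. Target languages will be nonempty, so no pause symbol is needed. The size parameter $n$ ranges over all integers from some $n_0\ge4$ on and is given to all algorithms.

**Definition 1.** A *family* consists, for each $n$, of nonempty sets $X_n$ of situations, $Y_n$ of sentences and $G_n$ of grammars. Their members are binary words of length polynomial in $n$ and can be recognized in polynomial time. Each $g\in G_n$ has a language $L_g\subseteq X_n\times Y_n$. We write $L_g(x)=\{y:(x,y)\in L_g\}$ and require the following.

- The number $|L_g(x)|$ is positive and independent of $x$. It is called the *size* $\|L_g\|$.
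- In polynomial time one can decide whether $(x,y)\in L_g$, compute $\|L_g\|$, and compute from $g,x,j$ the $j$-th entry of a repetition-free list of $L_g(x)$.

We put $\boldsymbol C_n=\{L_g:g\in G_n\}$. The family is *plain* iff each $X_n$ has only one element, which is then omitted.

For example, deterministic finite automata of polynomial size, restricted to words of a fixed polynomial length, give plain families, provided that their languages are nonempty.

Given situations $x_1,x_2,\ldots$, a *random $L$-sequence* is $(x_1,y_1),(x_2,y_2),\ldots$, where the $y_t$ are independent and $y_t$ is uniform in $L(x_t)$. Its prefixes are *random $L$-strings*. A statement about random sequences or strings is always meant for every fixed choice of situations.

**Definition 2.** A *learner* $M$ for a family maps $n$ and $\sigma$ to a conjecture $M(\sigma)\in G_n\cup\{\bot\}$, where $L_\bot=\emptyset$. On every text for every $L\in\boldsymbol C_n$, it must converge to a single grammar for $L$.

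- $M$ is *feasible* iff it runs in time polynomial in $n+|\sigma|$, given an advice word of polynomial length which depends only on $n$.
- $M$ has *sample bound* $m(n)$ iff, for every $L\in\boldsymbol C_n$, with probability at least $2/3$ all its conjectures on a random $L$-sequence are correct from step $m(n)$ on. It is *fast* iff it has a polynomial sample bound.
- $M$ is *resilient* iff there is a polynomial $p$ such that the following holds for every $L\in\boldsymbol C_n$ and every $\sigma$ over $L$. With probability at least $2/3$, $M(\sigma\tau)$ is correct for all prefixes $\tau$ of a random $L$-sequence with $|\tau|\ge p(n+|\sigma|)$.

A *circuit learner* is defined in the same way, except that it may conjecture any Boolean circuit, read as deciding a subset of $X_n\times Y_n$.

Resilient learners are fast. If the data are tagged with $n$, a feasible learner without advice is an **EX**-learner for $\bigcup_n\boldsymbol C_n$ in the usual sense. We do not admit arbitrary r.e. indices as conjectures, because a learner could then leave all its work to the conjectured program.

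A conjecture is *consistent* with $\sigma$ iff its language contains $\mathrm{rng}(\sigma)$. Otherwise it is *refuted*.

**Definition 3** (see [3, 4]). A learner has $\rho$ *U-shapes* on a text for $L\in\boldsymbol C_n$ iff its conjectures contain a subsequence of length $2\rho+1$ which is alternately correct and incorrect, beginning with a correct one. It is *non U-shaped* iff it has no U-shape on any such text. It is *decisive* iff on no string it returns to a language which it has abandoned. It is *conservative* iff it changes only refuted conjectures.

Decisive learners are non U-shaped. A conservative learner is decisive if each new conjecture it adopts is consistent with all the data seen.

Next we fix the hardness assumption. Let every $w\in\{0,1\}^n$ code a circuit $c_w:\{0,1\}^n\to\{0,1\}$ in a standard way. Thus $c_w(x)$ is computable in polynomial time. Also, a circuit of size $s$ has codes of all lengths above some polynomial in $s$, with surplus input bits being ignored.

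**Definition 4.** Let $S(n)$ be the least $S$ for which there is a probabilistic circuit of size at most $S$, called a *predictor*, with the following property. It reads $k\le S$ examples $(x_i,c_w(x_i))$ and a further point $x$. For every $w\in\{0,1\}^n$ and every distribution from which these points are drawn independently, it outputs $c_w(x)$ with probability at least $1/2+1/S$.

We say that *circuits are PAC-learnable* iff $S(n)$ is polynomially bounded.

By boosting [23], this is the representation-independent, non-uniform version of Valiant's notion [26]. It holds if $\mathrm{NP}\subseteq\mathrm{P/poly}$. It fails if there are one-way functions secure against polynomial-size circuits [15, 16].

The following familiar observation says that a non U-shaped learner has to wait for a tell-tale in the sense of Angluin [3].

**Remark 5.** Let $M$ be a non U-shaped learner or circuit learner which conjectures $L\in\boldsymbol C_n$ on $\sigma$. Then no $L'\in\boldsymbol C_n$ satisfies $\mathrm{rng}(\sigma)\subseteq L'\subsetneq L$.

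Otherwise, extend $\sigma$ within $L'$ until $M$ conjectures $L'$, and continue to a text for $L$. On this text $M$ has a U-shape.

A *guesser* maps strings of some polynomial length $p(n)\ge1$ to $G_n\cup\{\bot\}$. For every $L\in\boldsymbol C_n$, it must return a grammar for $L$ with probability at least $2/3$ on a random $L$-string. Every fast learner yields a guesser, which is feasible if the learner is.

**Lemma 6.** *Suppose that a family has a guesser using $p(n)$ data, and put $\varepsilon=1/(6p(n))$. Let $L,L'\in\boldsymbol C_n$ be distinct with $\|L\|>(1-\varepsilon)\|L'\|$. Then, for every situation $x$,*
$$|L(x)\cap L'(x)|\le(1-\varepsilon)\|L\|.$$

**Proof.** Let all situations be $x$. The guesser returns a grammar for $L$ with probability at least $2/3$ under $L$ and at most $1/3$ under $L'$. So the uniform distributions on $L(x)$ and $L'(x)$ have total variation distance at least $1/(3p(n))=2\varepsilon$. This distance equals $1-|L(x)\cap L'(x)|/\max(\|L\|,\|L'\|)$. Hence
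$$|L(x)\cap L'(x)|\le(1-2\varepsilon)\frac{\|L\|}{1-\varepsilon}\le(1-\varepsilon)\|L\|.\qquad\square$$

For a family with a guesser, we use the following notation. A string over $L$ is *telling* for $L$ iff its range lies in no $L'\in\boldsymbol C_n\setminus\{L\}$ with $\|L\|>(1-\varepsilon)\|L'\|$. Choose a polynomial $q=q(n)$ with $|G_n|(1-\varepsilon)^q\le1/12$. By Lemma 6, a random $L$-string of length at least $q$ is telling with probability at least $11/12$.

Order the grammars by the size of their languages, breaking ties lexicographically. Let $E(\sigma)$ be the first grammar consistent with $\sigma$, or $\bot$ if there is none. This is Gold's learning by enumeration [14], ordered by the size principle [24]. It can be computed in time $T(n)\cdot\mathrm{poly}(n+|\sigma|)$, where $T(n)=2^{\mathrm{poly}(n)}$. We take $T(n)\ge q+2p(n)$.

**Proposition 7.** *Suppose that a family has a guesser.*

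(a) *$E$ is a conservative, decisive and resilient learner.*

(b) *If the guesser is feasible, there is a feasible fast learner with at most one U-shape on each text. There is also a feasible resilient learner with $O(\log n)$ U-shapes on each text. Neither needs advice if the guesser needs none.*

**Proof.** (a) Clearly $E$ is conservative and decisive. On a text for $L$ it converges to the first grammar whose language includes $L$. That language has size at most $\|L\|$, so it is $L$. Likewise, $E$ is correct on every string which is telling for $L$. This gives resilience.

(b) For $|\sigma|<T(n)$, run the guesser on all segments of $\sigma$ of length $p(n)$. Let $M_1(\sigma)$ be the first of these guesses, in the above order, which is consistent with $\sigma$, or $\bot$ if there is none. For $|\sigma|\ge T(n)$, let $M_1(\sigma)=E(\sigma)$. Then $M_1$ is a feasible learner.

Suppose that $\sigma$ is telling for $L$ and that one of its segments yields a correct guess. Then $M_1$ is correct on all extensions of $\sigma$ over $L$. After any string over $L$, this state is reached within $q+2p(n)$ random data with probability at least $1-1/12-1/9>2/3$.

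Both required learners start with $\bot$ and agree with $E$ from step $T(n)$ on. Before that step, the first one copies the conjecture of $M_1$ only at step $q+2p(n)$. It is fast, and it can abandon a correct conjecture only at step $T(n)$.

The second one copies the conjecture of $M_1$ at the steps $2^{2^i}<T(n)$. If $M_1$ is correct from step $t\ge2$ on, this learner is correct from step $t^2$ on. So it is resilient. It abandons a correct conjecture at most $O(\log\log T(n))=O(\log n)$ times. $\square$

## 3 The Limits of Non U-Shaped Learning

We need the fact that refuting random labels is at least as hard as prediction. It is due to Vadhan [25] and rests on Yao's hybrid argument [28]. We include a proof of the version used here.

**Lemma 8.** *Let $R$ be a probabilistic circuit of size $s$ which reads $x_1,\ldots,x_m\in\{0,1\}^n$ and bits $b_1,\ldots,b_m$. Suppose that, for all $x_1,\ldots,x_m$,*

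- *$R$ accepts with probability at least $1/2$ if the bits are independent and uniform;*
- *$R$ never accepts if there is a $w\in\{0,1\}^n$ with $b_t=c_w(x_t)$ for all $t$.*

*Then $S(n)\le(n+m+s)^{O(1)}$.*

**Proof.** By adding unused inputs, assume that $m$ is a power of two. Fix $w$ and a distribution of the points. Let $H_i$ be the probability of acceptance when the first $i$ labels are given by $c_w$ and the others are uniform. Then $H_0\ge1/2$ and $H_m=0$.

The predictor picks $i\in\{1,\ldots,m\}$ uniformly and places its test point at position $i$ with a uniform label $\beta$. It fills the other positions with its examples, replacing the labels after position $i$ by uniform bits. It outputs $1-\beta$ if $R$ accepts and $\beta$ otherwise.

Given $i$, the probability of acceptance is $H_i$ if $\beta$ is right and $2H_{i-1}-H_i$ if $\beta$ is wrong. So the prediction is right with probability $1/2+H_{i-1}-H_i$. The average over $i$ is at least $1/2+1/(2m)$. $\square$

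We now state the first main result.

**Theorem 9.** *There is a family $\mathcal A$ which has a feasible resilient learner without advice and satisfies the following.*

(a) *If $\mathcal A$ has a feasible non U-shaped learner with sample bound $m(n)$, then $S(n)\le(n+m(n))^{O(1)}$.*

(b) *For every feasible resilient learner for $\mathcal A$ there is a constant $c$ such that, whenever $1\le\rho\le\log_4n$ and $S(n)>n^{c^\rho}$, the learner has $\rho$ U-shapes on some text for a language in $\boldsymbol C_n$.*

The next corollary follows directly.

**Corollary 10.** *If circuits are not PAC-learnable, then every feasible fast learner for $\mathcal A$ is U-shaped, and every feasible resilient learner for $\mathcal A$ has unboundedly many U-shapes.*

*If $S(n)\ge2^{n^\delta}$ for some $\delta>0$ and almost all $n$, then feasible non U-shaped learners for $\mathcal A$ need sample bound $2^{\Omega(n^\delta)}$, and feasible resilient learners have $\Omega(\log n)$ U-shapes in the worst case.*

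**Proof of the theorem.** Let $r=\lfloor\log_4n\rfloor$ and $X_n=\{0,1\}^n$. A sentence has $r$ *components*, each of which is a triple
$$(b,i,u)\in\{0,1\}\times\{1,\ldots,n\}\times\{0,1\}.$$
Say that $w\in\{0,1\}^n$ *licenses* $(b,i,u)$ in situation $x$ iff
$$b=c_w(x)\quad\text{or}\quad u=w(i),$$
where $w(i)$ is the $i$-th bit of $w$. The second alternative makes random sentences reveal $w$. The first alternative supplies sentences which conceal it.

There are two kinds of grammars.

- The grammar $\top$ generates the *full language* $X_n\times Y_n$.
- For $1\le j\le r$, the grammar $(w_1,\ldots,w_j)$ admits a sentence in situation $x$ iff, for some $a\le j$, its $a$-th component is licensed by $w_a$ in $x$.

A word $w$ licenses exactly $3n$ of the $4n$ triples in each situation. So the second kind of language has size $(1-4^{-j})(4n)^r$ and is not full. Its sentences can be listed efficiently by grouping them according to their first licensed component. Thus Definition 1 is satisfied.

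*Claim 1.* The family has a feasible guesser without advice.

For a sentence, let $Z_{a,i}$ be $1$ if its $a$-th component has the form $(b,i,1)$, let it be $-1$ if that component has the form $(b,i,0)$, and let it be $0$ otherwise. Under $\top$, all these variables have mean $0$.

Now consider $(w_1,\ldots,w_j)$ and any situation $x$. The excluded sentences form a fraction $4^{-j}$ of $Y_n$. In a uniform excluded sentence, a component $a\le j$ is $(1-c_{w_a}(x),\,i,\,1-w_a(i))$ with $i$ uniform, and a component $a>j$ is uniform. Hence, for a uniform admitted sentence,
$$\mathbb E Z_{a,i}=\begin{cases}\dfrac{2w_a(i)-1}{n(4^j-1)}&\text{if }a\le j,\\[2mm]0&\text{if }a>j.\end{cases}$$
These means do not depend on $x$, and the nonzero ones have absolute value at least $1/n^2$. By Hoeffding's inequality, $O(n^4\log n)$ data estimate all of them to within $1/(3n^2)$ with probability at least $2/3$. Such estimates determine the grammar. This proves the claim, and Proposition 7 gives the resilient learner.

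*Claim 2.* For every feasible learner $M$ there is a constant $e$ with the following property. Suppose that $M(\sigma\tau)=\top$ with probability at least $2/3$ when $\tau$ is a random string of length $m$ for the full language. Suppose also that $S(n)>(n+|\sigma|+m)^e$. Then, for every $a\le r$, there are a word $w$ and a string $\tau$ of length $m$ such that $M(\sigma\tau)=\top$ and $w$ licenses the $a$-th component of every sentence of $\tau$ in its situation.

Construct a circuit $R$ as follows. Given $x_1,\ldots,x_m$ and $b_1,\ldots,b_m$, it draws $m$ uniform sentences. In the $t$-th sentence it replaces the first entry of component $a$ by $b_t$, and it pairs this sentence with $x_t$. For the resulting string $\tau$, it accepts iff $M(\sigma\tau)=\top$. With $\sigma$ and the advice built in, the size of $R$ is polynomial in $n+|\sigma|+m$.

For uniform bits $b_t$, the string $\tau$ is random for the full language. The uniform choices can be simulated by coin tosses with total error below $1/6$, so $R$ accepts with probability at least $1/2$. For large enough $e$, the conclusion of Lemma 8 is false, and so its second hypothesis must fail. Thus $R$ has an accepting run in which $b_t=c_w(x_t)$ for some $w$ and all $t$. This run provides $w$ and $\tau$ and proves the claim.

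For (a), suppose that $S(n)>(n+m(n))^e$. Apply Claim 2 with $a=1$ and empty $\sigma$. Then $M$ conjectures the full language on a string over the proper sublanguage $L_{(w)}$. This contradicts Remark 5.

For (b), let $p$ be the polynomial from the resilience of $M$. We construct $w_1,\ldots,w_\rho$ and strings $\sigma_0,\ldots,\sigma_\rho$, each extending the one before, such that $\sigma_j$ is over $K_j=L_{(w_1,\ldots,w_j)}$. Here $\sigma_0$ and $K_0$ are empty.

Given $\sigma_j$, apply Claim 2 with $a=j+1$ and $m=p(n+|\sigma_j|)$. Its first hypothesis holds by resilience on the full language. We obtain $w_{j+1}$ and $\tau$ with $M(\sigma_j\tau)=\top$. Since $K_j\subseteq K_{j+1}$, the string $\sigma_j\tau$ is over $K_{j+1}$. By resilience on $K_{j+1}$, it can be extended by $p(n+|\sigma_j\tau|)$ data from $K_{j+1}$ to a string $\sigma_{j+1}$ on which $M$ conjectures $K_{j+1}$.

It remains to check the second hypothesis of Claim 2. All lengths are determined in advance by $p$, and they satisfy $n+|\sigma_{j+1}|\le(n+|\sigma_j|)^d$ for a constant $d$. So $n+|\sigma_\rho|\le n^{d^\rho}$, and the hypothesis holds at every step if we take $c=ed$.

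Finally, extend $\sigma_\rho$ to a text for the full language. On this text $M$ conjectures, in order,
$$L_\top,\ K_1,\ L_\top,\ K_2,\ \ldots,\ L_\top,\ K_\rho,\ L_\top .\qquad\square$$

**Remark 11.** The only property of conjectures used in the lower bounds is that those for the full language can be recognized in polynomial time. Moreover, the proof of (a) works with $r=1$ and with any efficiently evaluable class in place of circuits.

Take for this class the acyclic deterministic finite automata. They cannot be weakly predicted in polynomial size if factoring Blum integers is hard for polynomial-size circuits [17]. The resulting languages have deterministic automata of polynomial size. So, under that assumption, feasible fast learners need U-shapes on these languages even if they may conjecture arbitrary deterministic automata.

With one-way functions, we can remove both the situations and the restriction on conjectures.

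**Theorem 12.** *Suppose that there are one-way functions secure against polynomial-size circuits. Then there is a plain family which has a feasible resilient learner without advice, such that every feasible fast circuit learner for it is U-shaped and every feasible resilient circuit learner for it has unboundedly many U-shapes.*

**Proof.** By [15, 16] there are polynomial-time functions $F_w:\{0,1\}^n\to\{0,1\}$, with keys $w\in\{0,1\}^n$, which are pseudorandom. That is, oracle circuits of any fixed polynomial size distinguish $F_w$ with uniform $w$ from a uniform function only with negligible advantage.

Fix a polynomial-time computable function $r(n)$ with $1\le r(n)\le\log_4n$ which takes every positive integer value infinitely often. Put $\ell=r(n)\lceil\log_2n\rceil$, so that $\ell\le n$. Modify $\mathcal A$ in three ways.

- Use $r(n)$ components.
- Let $x$ range over $\{0,1\}^\ell$ and make it part of the sentence.
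- Replace $c_w(x)$ by $F_w(x0^{n-\ell})$.

The result is a plain family. The means in Claim 1 are unchanged, so it has a feasible resilient learner without advice.

Let $M$ be a feasible resilient circuit learner and let $\rho\ge1$. Take $d$ as in the proof of Theorem 9(b); it depends only on $M$. Fix an integer $r>\max(\rho,2d^\rho)$ and consider large $n$ with $r(n)=r$. There are at most $(8n^2)^r$ sentences. So one can test in polynomial time whether a conjectured circuit accepts them all.

We prove the conclusion of Claim 2, with "$M(\sigma\tau)$ decides the full language" in place of "$M(\sigma\tau)=\top$", under its first hypothesis and the bound $n+|\sigma|+m\le n^{d^\rho}$. Let an oracle circuit draw $m$ uniform sentences. In each of them, it replaces the first entry of component $a$ by the value of the oracle at $x0^{n-\ell}$, where $x$ is taken from that sentence. It accepts iff $M(\sigma\tau)$ decides the full language for the resulting string $\tau$.

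Two of the words $x$ coincide with probability at most $m^2/2^\ell\le1/n$. So, with a uniform function as oracle, the circuit accepts with probability at least $2/3-o(1)$. Its size is bounded by a polynomial which depends only on $M$, $\rho$ and $r$. Hence, for large $n$, it accepts with probability at least $1/2$ when the oracle is $F_w$ with uniform $w$. Any accepting run provides the required $w$ and $\tau$.

The construction for Theorem 9(b) now yields $\rho$ U-shapes. If $M$ is merely fast, choose $d$ with $n+m(n)\le n^d$ for its sample bound $m(n)$. Then use the same argument once, with $\rho=1$ and empty $\sigma$, and apply Remark 5. $\square$

**Remark 13.** For a resilient learner, the U-shapes in Theorem 12 can be produced efficiently. Choose each key at random and draw each segment at random as in the proof. Finish with random sentences of the full language. Each of the $2\rho+1$ segments produces the intended conjecture with conditional probability at least $1/2$. So, for the values of $n$ considered, $\rho$ U-shapes occur within polynomially many steps with probability at least $2^{-2\rho-1}$.

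## 4 The Power of Non U-Shaped Learning

The second main result shows that the assumption in the first part of Corollary 10 cannot be weakened.

The idea is to compare the sentences heard with sentences generated from a candidate grammar. If a substantially smaller language fits the data, membership in it separates the two kinds of sentences, and a predictor for circuits notices this. If the candidate is correct and the data are random, there is nothing to notice. So the *failure* of the predictor certifies that the candidate may be adopted.

**Theorem 14.** *Suppose that circuits are PAC-learnable. Then every family with a feasible fast learner has a feasible resilient learner which is conservative and decisive.*

**Proof.** Fix a feasible guesser, and let $p,\varepsilon,q,E,T$ be as in Section 2. It suffices to treat large $n$, since $E$ can be used for finitely many values of $n$.

A *batch* is a string of $d=\lceil n/\varepsilon\rceil$ data. For $L\in\boldsymbol C_n$, the property that a batch is over $L$ is decided by a circuit of size polynomial in $n$. Choose $N$ polynomial in $n$ such that all batches and all these circuits have codes of length $N$. Take a predictor for length $N$ as advice. Put $S=S(N)$ and $\gamma=1/S$, and let $k\le S$ be its number of examples. Since $S$ is polynomial in $n$, we may assume that $(k+1)e^{-n}\le\gamma/4$.

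A *window* $W$ consists of $m=96S^2(S+1)^2$ batches $B_1,\ldots,B_m$. Given $g\in G_n$ and $W$, draw a labelled example as follows. Choose $j\in\{1,\ldots,m\}$ and a label $\beta\in\{0,1\}$ uniformly.

- If $\beta=1$, the example is $B_j$.
- If $\beta=0$, it is a fresh random $L_g$-string with the situations of $B_j$.

Let $\pi(g,W)$ be the probability that the predictor, given $k$ independent examples of this kind, predicts the label of a further one.

*Claim 1.* If $W$ is over some $L\in\boldsymbol C_n$ with $\|L\|\le(1-\varepsilon)\|L_g\|$, then $\pi(g,W)\ge1/2+3\gamma/4$.

All examples with label $1$ are over $L$. An example with label $0$ is over $L$ with probability at most $(1-\varepsilon)^d\le e^{-n}$. Relabel each of the $k+1$ examples according to whether it is over $L$. This changes the experiment with probability at most $(k+1)e^{-n}\le\gamma/4$. In the relabelled experiment, the predictor succeeds with probability at least $1/2+\gamma$. The claim follows.

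*Claim 2.* Let $W$ be a random $L$-string of length $md$, where $L\in\boldsymbol C_n$. With probability at least $11/12$, every grammar $g$ for $L$ satisfies $\pi(g,W)\le1/2+\gamma/4$.

The value $\pi(g,W)$ is the same for all grammars $g$ for $L$. Consider the experiment together with the random choice of $W$. With probability at least $1-k/m$, the index $j$ of the test example differs from those of the other $k$ examples. In this case the test batch is independent of them and has the same distribution for both labels. Hence
$$\mathbb E_W\,\pi(g,W)\le\frac12+\frac km\le\frac12+\frac\gamma8 .$$
The batches are independent, and changing the sentences of one batch changes $\pi(g,W)$ by at most $(k+1)/m$. By the bounded differences inequality [19], $\pi(g,W)$ exceeds its mean by more than $\gamma/8$ with probability at most
$$\exp\left(-\frac{\gamma^2m}{32(k+1)^2}\right)\le e^{-3}<\frac1{12}.$$
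This proves the claim.

*Claim 3.* There is a deterministic polynomial-time test, with advice, which accepts $(g,W)$ if $\pi(g,W)\le1/2+\gamma/4$ and rejects it if $\pi(g,W)\ge1/2+3\gamma/4$.

By Definition 1, the experiment can be simulated with coin tosses up to an error below $\gamma/8$. There are only $2^{\mathrm{poly}(n)}$ pairs $(g,W)$. By Hoeffding's inequality and a union bound, polynomially many repetitions therefore estimate all values $\pi(g,W)$ simultaneously with error below $\gamma/4$, for some fixed outcome of the coin tosses. As in Adleman's argument [1], we take this outcome as advice. The test accepts iff the estimate is below $1/2+\gamma/2$. This proves the claim.

Call $g$ *safe* for $\sigma$ iff it is consistent with $\sigma$ and every $L\in\boldsymbol C_n$ containing $\mathrm{rng}(\sigma)$ satisfies
$$\|L\|>(1-\varepsilon)\|L_g\|.\tag{1}$$
If $E(\sigma)\ne\bot$, then $E(\sigma)$ is safe for $\sigma$. By Claim 1, so is every grammar which is consistent with $\sigma$ and passes the test on the last $md$ data of $\sigma$.

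The learner $M$ starts with $\bot$. On a nonempty string $\sigma$ it applies the first of the following rules that is applicable.

1. If the previous conjecture is consistent with $\sigma$, keep it.
2. If $|\sigma|\ge T(n)$ and $E(\sigma)\ne\bot$, adopt $E(\sigma)$.
3. If $|\sigma|\ge md$ and the guesser, on some segment of $\sigma$, returns a grammar which is consistent with $\sigma$ and passes the test on the last $md$ data, adopt the first such grammar.
4. Keep the previous conjecture.

Then $M$ is feasible and conservative. Every grammar is safe, and in particular consistent, when it is adopted. So $M$ is decisive.

*Claim 4.* $M$ converges to a correct grammar on every text for $L\in\boldsymbol C_n$.

No grammar is adopted twice, so $M$ converges. By rule 2, its final conjecture is a grammar $g$ which is never refuted. Thus $L\subseteq L_g$. Since $g$ was safe when adopted, (1) holds. If $L\ne L_g$, Lemma 6 would give $|L(x)\cap L_g(x)|<\|L\|$, a contradiction. This proves the claim.

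*Claim 5.* $M$ is resilient.

Let $\sigma$ be over $L$, and let $\tau$ be a random $L$-string of length $q+2p(n)+md$. With probability at least $1-1/12-1/9-1/12>2/3$, the following three events all occur.

- The string $\tau$ is telling for $L$.
- Some segment of $\tau$ yields a correct guess.
- Every grammar for $L$ passes the test on the last $md$ data.

In that case one of the rules 1–3 applies at $\sigma\tau$. So $g=M(\sigma\tau)$ is consistent with $\sigma\tau$. It was safe when adopted, so (1) holds. Since $\tau$ is telling, $L_g=L$. By rule 1, $g$ is kept from then on. This proves the claim and the theorem. $\square$

## 5 Parameter Setting and Random Formulas

The families in Section 3 were designed for their proofs. The same effect appears in a very simple model of parameter setting.

Fix $k\ge3$. A grammar $a\in\{0,1\}^n$ assigns values to $n$ binary parameters. A sentence is a $k$-tuple of distinct parameters with a value for each. It is grammatical iff at least one of these values agrees with $a$. One further grammar $\top$ admits all sentences. Call this plain family $\mathcal P_k$. Its sentences are just $k$-clauses, $L_a$ is the set of clauses satisfied by $a$, and a random $L_\top$-string is a random $k$-SAT formula.

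A *refuter for $m(n)$ clauses* is a polynomial-time algorithm with advice which accepts no satisfiable formula, but accepts a random formula of $m(n)$ clauses with probability at least $2/3$. Constants in this section may depend on $k$.

**Theorem 15.** *Let $m(n)$ be polynomially bounded.*

(a) *$\mathcal P_k$ has a feasible learner without advice with sample bound $O(n\log n)$. If time is not bounded, it has a decisive learner with such a sample bound.*

(b) *If $\mathcal P_k$ has a feasible non U-shaped circuit learner with sample bound $m(n)$, then there is a refuter for $m(n)$ clauses.*

(c) *If there is a refuter for $m(n)$ clauses, then $\mathcal P_k$ has a feasible decisive learner with sample bound $\max(m(n),O(n\log n))$.*

**Proof.** Put $\eta=1/(2^k-1)$. In a random clause of $L_a$, each true literal comes first with probability $(1+\eta)/(2n)$ and each false literal with probability $(1-\eta)/(2n)$. Let $\hat a$ be obtained by a majority vote, for each parameter, over the first literals of the first $p(n)$ clauses. By Chernoff's bound, some $p(n)=O(n\log n)$ gives $\hat a=a$ with probability at least $5/6$.

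A random formula of $t$ clauses is satisfiable with probability at most $2^n(1-2^{-k})^t$. We choose $p(n)$ so that this is at most $1/6$ for $t=p(n)$. Thus the guess "$\hat a$ if it is consistent with the sample, and $\top$ otherwise" is correct with probability at least $5/6$ for every target.

For the first part of (a), hold this guess from step $p(n)$ until step $T(n)$, and then follow $E$. All these conjectures are correct with probability at least $5/6-1/12>2/3$.

For (b), give the formula to the learner as a string. Accept iff the resulting conjecture contains all clauses, of which there are at most $(2n)^k$. By Remark 5, no satisfiable formula is accepted. By the sample bound, a random formula is accepted with probability at least $2/3$.

For (c), conjecture $\bot$ before step $\max(m(n),p(n))$. At that step, adopt $\top$ if the refuter accepts the first $m(n)$ clauses, and $\hat a$ otherwise. Afterwards, change the conjecture only if it is refuted and $|\sigma|\ge T(n)$, and then adopt $E(\sigma)$.

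This procedure is feasible and decisive, and it has the stated sample bound. On any text it converges to a grammar whose language includes the target. It adopts $\top$ only on unsatisfiable data, and each $L_a$ is minimal in the class. So the limit is correct.

Finally, the same construction with exhaustive search as refuter and $m(n)=p(n)$ proves the second part of (a). $\square$

The known polynomial-time refuters need $n^{k/2}$ clauses up to logarithmic factors; see [2]. Daniely and Shalev-Shwartz [11] work with the assumption that the necessary exponent tends to infinity with $k$. The following uses that assumption for refuters as defined above.

**Corollary 16.** *Suppose that for every integer $d$ there is a $k$ for which random $k$-SAT has no refuter for $n^d$ clauses. Then, for every $d$, some $\mathcal P_k$ is feasibly learnable with sample bound $O(n\log n)$, but has no feasible non U-shaped circuit learner with sample bound $n^d$.*

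## 6 Summary, Discussion and Further Problems

The two main results combine as follows.

**Corollary 17.** *For families and learners as in Definitions 1 and 2, the following are equivalent.*

1. *Circuits are not PAC-learnable.*
2. *Some family has a feasible fast learner, but no feasible fast non U-shaped learner.*
3. *Some family has a feasible fast learner, but no feasible fast decisive learner.*
4. *Some family has a feasible resilient learner, but none with a bounded number of U-shapes.*

**Proof.** By Theorem 9 and Corollary 10, the first statement implies the second and the fourth. The second implies the third because decisive learners are non U-shaped. By Theorem 14, the third and the fourth each imply the first. $\square$

Together with Proposition 7, this gives the number of U-shapes needed in the worst case, over all families with a feasible fast learner.

| | Fast learners | Resilient learners |
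|---|---|---|
| No time bound | 0 | 0 |
| Feasible, circuits PAC-learnable | 0 | 0 |
| Feasible, circuits not PAC-learnable | 1 | unbounded, but $O(\log n)$ |
| Feasible, $S(n)\ge2^{n^\delta}$ for almost all $n$ | 1 | $\Theta(\log n)$ |

For cognitive science, these results give a possible reason for U-shapes that involves neither limited memory nor vacillation between grammars. A learner may have all the evidence needed to commit itself safely and still be unable to verify this in time. It then has to choose between waiting and making a conjecture that it may later withdraw.

This interpretation has limits. As in [4], a U-shape here concerns the correctness of a whole grammar rather than of a single verb form. Also, the forced U-shapes occur on unrepresentative texts, although by Remark 13 such texts can be generated efficiently. We make no claim that human languages form a family of the hard kind.

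Several problems remain. For plain families, the necessity of U-shapes follows from one-way functions and implies that circuits are not PAC-learnable; we do not know whether it is equivalent to either condition. It would also be interesting to know which numbers of U-shapes can be optimal for resilient learning of a particular family. Finally, one may ask for an analogue of Corollary 17 for infinite languages, when the learner has no bound on the size of the target grammar.
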